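\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Rate-Optimal Empirical Likelihood Tests for Central Symmetry\\ with Unknown Center and Growing Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sang and Dang proved a Wilks theorem for a jackknife empirical likelihood test of symmetry about a given center, assuming a fixed nondegenerate distribution with finite variance. We construct empirical likelihood ratios whose null distribution is within $6/\sqrt n$ of $\chi^2_1$ for every centrally symmetric distribution in every dimension, whether or not the center is given, and we bound their power in finite samples. Under a first moment, one version detects all alternatives whose energy distance from symmetry, relative to the mean interpoint distance, is of larger order than $1/n$. When the covariance matrix $\Sigma$ exists, a second version, using a Gaussian kernel with squared bandwidth of order $\tr\Sigma$, detects kernel discrepancies of larger order than $\|\Sigma\|_F/(n\tr\Sigma)$ without knowing the center. For isotropic data this is $1/(n\sqrt d)$. We prove matching lower bounds, the second for even $d\le 2n^2$. The earlier test is shown to have trivial power against root-$n$ alternatives.

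\vskip.2cm
\noindent{\bf Keywords:} Central symmetry, Empirical likelihood, Energy distance, High dimension, Minimax rate, Wilks' theorem
\end{abstract}

\section{Introduction}

Many nonparametric procedures assume that the data are symmetric about a point, and that point is seldom known. Univariate tests of this assumption include \cite{Mira,Randles,SN}. Omnibus multivariate tests that allow an unknown center are given in \cite{DNG,HKM,NZ}; their calibration is justified asymptotically, in fixed dimension. For a given center, Huang and Sen \cite{HS} obtain a distribution-free consistent test by optimal transport. Let $X$ have distribution $F$ on $\R^d$. We consider
\begin{equation}\label{H0}
H_0:\ X-\mu\stackrel{D}{=}\mu-X\quad\text{for some }\mu\in\cM,
\end{equation}
where $\cM=\{0\}$ (diagonal symmetry) or $\cM=\R^d$ (unknown center).

Departures from $H_0$ will be measured with one of the kernels
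\[
\psi(x)=\|x\|\quad\text{(Euclidean)},\qquad \psi(x)=1-e^{-\|x\|^2/(2b^2)}\quad\text{(Gaussian, bandwidth $b>0$)}.
\]
Both can be written as $\psi(x)=\int(1-\cos t^Tx)\,\nu(dt)$. The measure $\nu$ is a multiple of $\|t\|^{-d-1}dt$ in the first case and is $N(0,b^{-2}I_d)$ in the second.

\begin{definition}[Energy distance from symmetry]
Let $X,X'\sim P$ and $Y,Y'\sim Q$ be independent, with $\E\psi(X)+\E\psi(Y)<\infty$. The energy distance \cite{SR} is
\begin{equation}\label{energy}
\mathcal E(P,Q)=2\E\psi(X-Y)-\E\psi(X-X')-\E\psi(Y-Y')=\int|\phi_P-\phi_Q|^2d\nu,
\end{equation}
where $\phi_P,\phi_Q$ are the characteristic functions. For independent $X,X'\sim F$ put
\[
\theta=\E\psi(X-X'),\qquad \Delta=\inf_{a\in\cM}\E\psi(X+X'-a)-\theta .
\]
\end{definition}
Thus $2\Delta$ is the smallest energy distance between $F$ and one of its admissible reflections. As $\|a\|\to\infty$, $\E\psi(X+X'-a)\to\sup\psi>\theta$, so the infimum is attained when $\Delta=0$. Hence $\Delta=0$ exactly when $H_0$ holds. For $\cM=\{0\}$ and the Euclidean kernel this characterization is due to Sz\'ekely and M\'ori \cite{SM}.

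Empirical likelihood (EL) \cite{Owen} and its jackknife form (JEL) \cite{JYZ} give chi-square calibration without resampling. Sang and Dang \cite{SD} estimated $\E\|X+X'\|$ and $\E\|X-X'\|$ from separate parts of the sample and compared the estimates by JEL. Their main theorem gives a $\chi^2_1$ limit when the center is known, $F$ is fixed, and $0<\var\{\E(\|X-X'\|\mid X)\}<\infty$. The last condition requires a second moment. They also proved consistency, and left the unknown center as an open problem. Kim and Ramdas \cite{KR} later showed that a studentized cross $U$-statistic, which pairs one part of the sample with the other, is asymptotically normal in any dimension under moment conditions, and is rate-optimal in several problems. Their construction applies to (\ref{H0}) when the center is known.

This paper strengthens the results of \cite{SD} in three ways.
\begin{itemize}
\item Wilks' theorem holds with an explicit error bound, with no condition on $F$ or $d$, and with the center unknown (Theorem \ref{wilks}).
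\item Consistency is replaced by finite-sample separation rates (Theorem \ref{power}). The rate is $\theta/n$ whenever $\theta<\infty$. For a second version of the test, under finite variance and with a Gaussian kernel having $b^2\asymp\tr\Sigma$, it is $\|\Sigma\|_F/(n\tr\Sigma)$. Theorem \ref{lower} gives matching lower bounds, the second for even $d\le2n^2$. They hold even for tests that are told the center.
\item In fixed dimension, at a square-integrable density with a first moment, the Euclidean version has nontrivial power in every root-$n$ direction in which some valid test does (Theorem \ref{local}).
\end{itemize}
In the isotropic case the second rate is smaller, by a factor $\sqrt d$, than the error $\E\|\bar X-\E X\|^2/b^2$ with which the sample mean locates the center. We know of no published test of (\ref{H0}) with unknown center that has such a guarantee.

The statistic of \cite{SD} has to be changed to obtain these results. It has no local power, and profiling it over the center destroys its chi-square limit (Proposition \ref{old}). We take the cross pairing from \cite{KR} and the minimization over the center from minimum distance methods \cite{DNG,SN}. Removing a center by location-invariant contrasts is familiar from \cite{Randles} and, for spherical symmetry, \cite{BG}. Signs of statistics computed on disjoint blocks are used in \cite{CRS}.

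Blocks of a single size pose a dilemma: a chi-square limit calls for many blocks, while an alternative at the detection boundary may be visible only in blocks of size comparable to $n$. The new step is a recursion of sign changes that uses all dyadic block sizes at once and leaves the null law unchanged.

Section 2 constructs the tests and states the main theorems. Section 3 compares them with the test of \cite{SD}, and Section 4 summarizes. The proofs are collected in the Appendix.

\section{Methodology}

Divide an i.i.d.\ sample of size $n$ from $F$ into $\cX=\{X_1,\dots,X_{n_1}\}$ and $\cY=\{Y_1,\dots,Y_{n_2}\}$, where
\[
n/3\le n_2\le 2n/3,\qquad n_2=km,\qquad m=2^L .
\]
Our default is $k=3$, which is possible for all $n\ge5$ and gives $m\ge n/9$. Cut $\cY$ into $m$ consecutive groups of size $k$. For $0\le j\le L$, let $\cI_j$ be the partition of $\{1,\dots,m\}$ into intervals of length $2^j$. For such an interval $I$, let $\cY_I$ be the union of the groups indexed by $I$. It has $N=k|I|$ observations.

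We use two cross statistics. The \emph{profiled} one is
\begin{equation}\label{prof}
V_I=\inf_{a\in\cM}\frac1{n_1N}\sum_{X\in\cX}\sum_{Y\in\cY_I}\psi(X+Y-a)-\inf_{a\in\cM}\frac1{n_1N}\sum_{X\in\cX}\sum_{Y\in\cY_I}\psi(X-Y-a).
\end{equation}
For the Euclidean kernel and $\cM=\R^d$, each infimum is a spatial median problem. The \emph{centered} one, used with the Gaussian kernel, $\cM=\R^d$ and $k\ge2$, is
\begin{equation}\label{cent}
V_I=\frac1{n_1N}\sum_{X\in\cX}\sum_{Y\in\cY_I}\big\{\psi(\tilde X+\tilde Y)-\psi(\tilde X-\tilde Y)\big\}.
\end{equation}
Here $\tilde X$ is $X$ minus the mean of the other observations in $\cX$, and $\tilde Y$ is $Y$ minus the mean of the other observations in $\cY_I$.

The numbers $V_{\{1\}},\dots,V_{\{m\}}$ are the delete-one-group jackknife pseudo-values of their average. We keep their signs and let the larger blocks correct them.

\begin{definition}[Oriented pseudo-values]\label{orient}
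Start from $W_i=\xi_i$, where $\xi_1,\dots,\xi_m$ are independent uniform signs, independent of the data. For $j=0,1,\dots,L$ in turn, and for each $I\in\cI_j$,
\[
\text{if }\ V_I\sum_{i\in I}W_i<0,\ \text{ replace $W_i$ by $-W_i$ for every $i\in I$.}
\]
The final values $W_1,\dots,W_m$ are the oriented pseudo-values.
\end{definition}
The seed $\xi_i$ has an effect only when $V_{\{i\}}=0$. The EL ratio for a zero mean is
\[
R=\max\Big\{\prod_{i=1}^m mp_i:\ p_i\ge0,\ \sum_{i=1}^mp_i=1,\ \sum_{i=1}^mp_iW_i=0\Big\},
\]
with $R=0$ if all $W_i$ are equal. Otherwise the Lagrange multiplier is the average $\bar W$, the weights are $p_i=\{m(1+\bar WW_i)\}^{-1}$, and
\begin{equation}\label{ell}
\ell=-2\log R=m\big\{(1+\bar W)\log(1+\bar W)+(1-\bar W)\log(1-\bar W)\big\}.
\end{equation}
We also write $T=\sqrt m\,\bar W$.

\begin{theorem}\label{wilks}
Use either cross statistic. For every $d$ and every $F$ satisfying $H_0$, the variables $W_1,\dots,W_m$ are independent uniform signs, and
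\[
\sup_{x}\big|P(\ell\le x)-P(\chi^2_1\le x)\big|\le 2/\sqrt m .
\]
For $k=3$ the bound is at most $6/\sqrt n$.
\end{theorem}

The test rejects when $\ell$ exceeds $\chi^2_{1,1-\alpha}$, the $(1-\alpha)$-quantile of $\chi^2_1$. An exact $p$-value is also available, since $m(1+\bar W)/2$ is binomial with parameters $m$ and $1/2$. To state the power, we define a noise level $\Theta$ in each of two settings.
\begin{itemize}
\item \textbf{C1.} The statistic is (\ref{prof}), with either kernel, and $\theta<\infty$. Put $\Theta=\theta$.
\item \textbf{C2.} The statistic is (\ref{cent}), and $F$ has a covariance matrix $\Sigma$. With $\|\cdot\|_F$ the Frobenius norm, put
\[
\Theta=\Big(1+\frac{\tr\Sigma}{b^2}\Big)\frac{\|\Sigma\|_F}{b^2}.
\]
\end{itemize}
Condition \textbf{C1} asks for a first moment with the Euclidean kernel, and for nothing with the Gaussian kernel. The bandwidth is nonrandom. Under \textbf{C2} with $b^2\asymp\tr\Sigma$ we have $\Theta\asymp\|\Sigma\|_F/\tr\Sigma$, which equals $d^{-1/2}$ when $\Sigma$ is a multiple of $I_d$.

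\begin{theorem}\label{power}
There is an absolute constant $C$ such that, under \textbf{C1} or \textbf{C2}, if $\Delta>0$ and $1\le x\le m/288$, then
\begin{equation}\label{bound}
P(\ell\le x)\le\frac1{4x}+C\sqrt{\frac{x\,\Theta}{n\Delta}} .
\end{equation}
Consequently:
\begin{itemize}
\item[(a)] The power tends to one along any sequence of dimensions and alternatives with $m\to\infty$ and $n\Delta/\Theta\to\infty$.
\item[(b)] Let $k=3$ and $\alpha,\beta\in(0,1)$. There is a constant $C_\beta$, depending only on $\beta$, such that the power is at least $1-\beta$ whenever $n\ge C_\beta\log(2/\alpha)$ and $\Delta> C_\beta\Theta\log(2/\alpha)/n$.
\end{itemize}
\end{theorem}

In particular, the profiled Gaussian version is consistent against every fixed alternative, with no moment condition. The next theorem shows that the two rates cannot be improved.

\begin{theorem}\label{lower}
Take any test, based on $n$ observations in $\R^d$, that has level $\alpha$ at all distributions symmetric about $0$. Define $\Delta$ with either choice of $\cM$.
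\begin{itemize}
\item[(a)] For the Euclidean kernel and $n\ge4\log(1/\alpha)$, its power is at most $\alpha^{1/4}$ at some $F$ with $\Delta\ge\theta\log(1/\alpha)/n>0$.
\item[(b)] For the Gaussian kernel with $b=1$, even $d\le2n^2$ and $0<c\le1$, its power is at most $\alpha+c/2$ at some $F$ with $\Sigma=I_d/(4d)$ and $\Delta\ge c/(1000\,n\sqrt d)$.
\end{itemize}
\end{theorem}

For the distributions in (b), the noise level in \textbf{C2} is $\Theta=5/(16\sqrt d)$. So in both settings an unknown center does not change the minimax rate.

\begin{remark}
The proofs use only that the seeds are i.i.d.\ and symmetric, with $\E\xi^2=1$ and $\E\xi^4\le9$, except where $\ell$ is compared with $T^2$ or with $\chi^2_1$. With standard normal seeds, in the spirit of the random scores of \cite{BD}, $T^2$ is therefore exactly $\chi^2_1$ under $H_0$ for every $n$. Theorems \ref{power} and \ref{local} then hold with $T^2$ in place of $\ell$.
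\end{remark}

\section{Size and Power Studies}

The comparisons in this section are analytic; no simulations are reported. By Theorem \ref{wilks}, the size is a binomial tail probability that does not depend on $F$ or $d$. At nominal level $0.05$ it is $0.077$ for $m=16$ and $0.050$ for $m=32$. The simulated sizes in \cite{SD} vary with the distribution, and reach $0.180$ for a six-dimensional $t_5$ law with $n=40$.

For local power, fix $d$ and assume the following.
\begin{itemize}
\item \textbf{C3.} $f_0$ is an even, square-integrable density with a finite first moment. The sample has density $f_n$, where $\sqrt n(\sqrt{f_n}-\sqrt{f_0})\to\frac12u\sqrt{f_0}$ in $L^2(\R^d)$ for some function $u$. Along the sample sizes considered, $m\to\infty$ and $n_j/n\to\pi_j$ for $j=1,2$.
\end{itemize}
In the real Hilbert space $L^2(\nu)$ define $z_x(t)=\sqrt2\sin(t^Tx)$, so that
\begin{equation}\label{feature}
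\langle z_x,z_y\rangle=\psi(x+y)-\psi(x-y).
\end{equation}
Let $\phi$ be the characteristic function of $f_0$, and let $e_a(t)=\sqrt2(a^Tt)\phi(t)$. Let $\zeta(x)$ be the component of $z_x$ orthogonal to $\{e_a:a\in\cM\}$. For $X\sim f_0$, let $\Gamma$ be the covariance operator of $\zeta(X)$, and put $\gamma=\E\{u(X)\zeta(X)\}$.

\begin{theorem}\label{local}
Use (\ref{prof}) with the Euclidean kernel. Under \textbf{C3},
\[
\ell\stackrel{d}{\to}\Big(Z+\sqrt{\pi_2}\,\frac{\langle G,\gamma\rangle}{\langle\Gamma G,G\rangle^{1/2}}\Big)^2,
\]
where $Z\sim N(0,1)$ and $G\sim N(\sqrt{\pi_1}\gamma,\Gamma)$ are independent. If $\gamma\ne0$, the limiting power exceeds $\alpha$. If $\gamma=0$, every sequence of level-$\alpha$ tests of $H_0$ has power at most $\alpha+o(1)$ at $f_n$.
\end{theorem}

The proof shows that $T$ is asymptotically equivalent to the cross statistic of the whole of $\cY$, divided by its true asymptotic conditional standard deviation. Passing to signs therefore costs no local power.

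Now let $l$ be the JEL statistic of \cite{SD}. It compares the $U$-statistic $U_1$ with kernel $\|x+y\|$ on $\cX$ and the $U$-statistic $U_2$ with kernel $\|x-y\|$ on $\cY$. Write $l(\mu)$ for its value after $\mu$ is subtracted from all observations.

\begin{proposition}\label{old}
Assume \textbf{C3}, and that $g(x)=\E\|x-X\|$ satisfies $0<\var g(X)<\infty$ for $X\sim f_0$.
\begin{itemize}
\item[(a)] For every $u$, $l\stackrel{d}{\to}\chi^2_1$ under $f_n$, so its power tends to $\alpha$.
\item[(b)] Under $f_0$, $\liminf P\{\inf_{\mu\in\R^d}l(\mu)=0\}\ge1/2$, so the profiled JEL has no $\chi^2_1$ limit.
\end{itemize}
\end{proposition}

\section{Conclusion}

Orienting pseudo-values over dyadic blocks gives an EL ratio for central symmetry whose chi-square approximation is uniform over the whole null hypothesis, with the center unknown. Under \textbf{C1} or \textbf{C2} the test detects discrepancies of order $\Theta/n$, and this is optimal in the sense of Theorem \ref{lower}.

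The results have limits. The constants in Theorem \ref{power} are crude. As in \cite{SD} and \cite{KR}, the outcome depends on how the sample is divided, and we do not claim the local power of an unsplit test. The rate $1/(n\sqrt d)$ is proved only for the Gaussian kernel; we leave its Euclidean analogue open.

\section{Appendix}

For $I\in\cI_j$, let $S_I$ be the value of $\sum_{i\in I}W_i$ just after $I$ is processed in Definition \ref{orient}. When $j\ge1$, let $I',I''$ be the halves of $I$. By construction,
\begin{equation}\label{rec}
V_IS_I\ge0,\qquad |S_I|=|S_{I'}+S_{I''}|,\qquad T=S_{\{1,\dots,m\}}/\sqrt m .
\end{equation}
Given $\cX$, the variables $S_I$, $I\in\cI_j$, are i.i.d.\ for any $F$, because they are the same function of disjoint sets of observations and seeds.

\begin{lemma}\label{null}
Under $H_0$ and given $\cX$, the vector $W^I=(W_i)_{i\in I}$ just after $I$ is processed has the law of $\xi_I=(\xi_i)_{i\in I}$. It changes sign when each $Y\in\cY_I$ is replaced by $2\mu-Y$ and $\xi_I$ by $-\xi_I$.
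\end{lemma}
\begin{proof}
This reflection preserves the law of $(\cY_I,\xi_I)$. It changes the sign of $V_I$: in (\ref{prof}) it exchanges the two infima, since $2\mu\in\cM$, and in (\ref{cent}) it negates each $\tilde Y$.

Let $\tilde W^I$ be the vector just before $I$ is processed. It has both stated properties: this is clear for $j=0$, and follows for $j\ge1$ by induction and the independence of the halves. The event $\{V_I\sum_i\tilde W^I_i<0\}$ is thus invariant under the reflection. Hence $W^I$ changes sign, and so its law is symmetric.

For a bounded measurable $f$, let $f_e(w)=\{f(w)+f(-w)\}/2$. Since $W^I=\pm\tilde W^I$ and both vectors are symmetric,
\[
\E f(W^I)=\E f_e(W^I)=\E f_e(\tilde W^I)=\E f(\tilde W^I),
\]
all expectations being conditional on $\cX$.
\end{proof}

\begin{lemma}\label{kurt}
For any $F$ and any $I\in\cI_j$, conditionally on $\cX$,
\[
\E S_I^2\ge2^j,\qquad \E S_I^4\le9(\E S_I^2)^2,\qquad \E S_I^2\le9(\E|S_I|)^2 .
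\]
\end{lemma}
\begin{proof}
The first two inequalities hold for $j=0$. Suppose they hold for $S=S_{I'}$, and put $s^2=\E S^2$ and $\lambda=|\E S|/s$. By (\ref{rec}), $\E S_I^2=2s^2(1+\lambda^2)\ge2s^2$. Also $|\E S^3|\le s(\E S^4)^{1/2}\le3s^3$, so
\[
\E S_I^4=2\E S^4+8\E S^3\,\E S+6s^4\le24(1+\lambda)s^4\le36(1+\lambda^2)s^4\le9(\E S_I^2)^2 .
\]
The third inequality follows from the second and H\"older's inequality $(\E S_I^2)^3\le(\E|S_I|)^2\E S_I^4$.
\end{proof}

\begin{lemma}\label{amp}
Suppose that $P(V_I\le0)\le\Lambda/(k2^j)$ for all $I\in\cI_j$ and $j<L$. Then, for $1\le x\le m/288$ and an absolute constant $C$,
\[
P(T^2\le x)\le1/(4x)+C\sqrt{x\Lambda/n}.
\]
\end{lemma}
\begin{proof}
Choose $J=2^{L-j_0}$ with $144x<J\le288x$. Work conditionally on $\cX$. Put $D_j=\sum_{I\in\cI_j}|S_I|$, $M=\E D_{j_0}$, and $p_j=P(V_I\le0\mid\cX)$ for $I\in\cI_j$. Lemma \ref{kurt} gives $M\ge\sqrt{mJ}/3$ and $\var D_{j_0}\le8M^2/J$. Therefore
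\[
P(D_{j_0}<M/2)\le32/J\le1/(4x).
\]
By (\ref{rec}),
\[
D_j\ge D_{j+1}\ge\sum_{I\in\cI_j}S_I=D_j-2\sum_{I\in\cI_j}S_I^- .
\]
Since $S_I<0$ forces $V_I\le0$, we have $\E S_I^-\le(p_j\E S_I^2)^{1/2}\le3\sqrt{p_j}\,\E|S_I|$. Thus $\E(D_j-D_{j+1})\le6\sqrt{p_j}\,M$ for $j\ge j_0$, and Markov's inequality yields
\[
P(D_{j_0}-D_L>M/4)\le24\sum_{j=j_0}^{L-1}\sqrt{p_j}.
\]
Outside these two events, $T^2=D_L^2/m\ge M^2/(16m)\ge J/144>x$. Now average over $\cX$. By Jensen's inequality, $\sum_{j=j_0}^{L-1}\E\sqrt{p_j}\le4\sqrt{\Lambda J/n_2}\le4\sqrt{864\,x\Lambda/n}$.
\end{proof}

In the next two lemmas $\Delta>0$ and $I\in\cI_j$ with $j<L$, so that $N\le n_2/2\le n_1$.

\begin{lemma}\label{sign1}
Under \textbf{C1}, $P(V_I\le0)\le16\,\theta/(N\Delta)$.
\end{lemma}
\begin{proof}
By (\ref{energy}), $\rho=\mathcal E^{1/2}$ is a metric, invariant under a common translation or reflection. Let $\bar\rho(P,Q)$ be the infimum of the distances from $P$ to the translates of $Q$ by $a\in\cM$. Let $\check Q$ be the reflection of $Q$ about $0$. Then $\delta:=\bar\rho(F,\check F)=\sqrt{2\Delta}$.

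Let $P$ and $Q$ be the empirical laws of $\cX$ and $\cY_I$. The within-sample terms of (\ref{energy}) cancel, so
\[
2V_I=\bar\rho(P,\check Q)^2-\bar\rho(P,Q)^2 .
\]
With $r=\rho(P,F)+\rho(Q,F)$, the triangle inequality gives $\bar\rho(P,Q)\le r$ and $\bar\rho(P,\check Q)\ge\delta-r$. Hence $V_I>0$ if $r<\delta/2$. Finally,
\[
\E\rho(Q,F)^2=2\theta-(1-1/N)\theta-\theta=\theta/N,
\]
and likewise $\E\rho(P,F)^2=\theta/n_1\le\theta/N$. So each of the two distances is at least $\delta/4$ with probability at most $8\theta/(N\Delta)$.
\end{proof}

\begin{lemma}\label{sign2}
Under \textbf{C2}, $P(V_I\le0)\le300\,\Theta/(N\Delta)$.
\end{lemma}
\begin{proof}
Rescale and translate so that $b=1$ and $\E X=0$. Put $\tau=\tr\Sigma$ and $\omega=\|\Sigma\|_F\le\tau$, so $\Theta=(1+\tau)\omega$. Let $\eta=\E z_X$ and $\Delta_0=\|\eta\|^2$. By (\ref{feature}), $\Delta_0\ge\Delta$ and $V_I=\langle Z_{\cX},Z_I\rangle$, where $Z_{\cX}$ and $Z_I$ are the averages of the $z_{\tilde X}$ and of the $z_{\tilde Y}$. These two averages are independent.

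\emph{Step 1: a factorization.} The kernel
\[
K(x,y)=\int_{-1}^1e^{-\|x\|^2/2-\|y\|^2/2+sx^Ty}ds=2e^{-\|x\|^2/2-\|y\|^2/2}\sum_{i\ge0}\frac{(x^Ty)^{2i}}{(2i+1)!}
\]
is smooth and positive definite. So $K(x,y)=\langle w_x,w_y\rangle$ for a differentiable map $w$ into a Hilbert space. Since $\langle z_x,z_y\rangle=(x^Ty)K(x,y)$, we may identify $z_x$ isometrically with $x\otimes w_x$. For a unit vector $v$, differentiating $K$ once in each argument gives
\[
\|\partial_vw_x\|^2=\int_{-1}^1\{(1-s)^2(v^Tx)^2+s\}e^{-(1-s)\|x\|^2}ds\le\frac2e+\frac12<2 .
\]
Hence
\begin{equation}\label{w}
\|w_x\|^2\le2,\qquad\|w_x-w_y\|^2\le2\|x-y\|^2 .
\end{equation}

For a square-integrable random element $A$ of a Hilbert space, with independent copy $A'$, put $[A]=(\E\langle A,A'\rangle^2)^{1/2}$. This is the Hilbert--Schmidt norm of the second moment operator of $A$, and $\|\E A\|^2\le[A]$. That norm is monotone on positive operators, so
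\[
[A+B]\le2[A]+2[B],\qquad\Big[\frac1q\sum_{i=1}^qA_i\Big]\le\max_i[A_i].
\]
If $v$ is a random vector and $\|w\|\le\lambda$ for a random variable $\lambda$, the definition also gives
\begin{equation}\label{tensor}
[v\otimes w]\le\|\E\lambda^2vv^T\|_F,\qquad\text{and in particular}\quad[z_v]\le2\|\E vv^T\|_F .
\end{equation}

\emph{Step 2: the covariance.} Label the block $Y_1,\dots,Y_N$ and put $q=N-1$ and $v=Y_1/q$. For $i\ge2$, $R_i=\tilde Y_i+v$ does not involve $Y_1$, and $\E R_iR_i^T\preceq2\Sigma$. Write
\[
A_i=z_{R_i-v}-z_{R_i}=-v\otimes w_{R_i-v}+R_i\otimes(w_{R_i-v}-w_{R_i}).
\]
By (\ref{w}), (\ref{tensor}) and the independence of $v$ and $R_i$, we get $[A_i]\le(4+8\tau)\omega/q^2$. Also $[z_{\tilde Y_1}]\le4\omega$. Therefore
\[
Q=\frac1N\Big(z_{\tilde Y_1}+\sum_{i\ge2}A_i\Big)\quad\text{satisfies}\quad[Q]\le16\Theta/N^2 .
\]
The element $Z_I$ is symmetric in the observations, and $Z_I-Q$ does not involve $Y_1$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} thus gives $\var\langle Z_I,f\rangle\le N\E\langle Q,f\rangle^2$ for every $f$. So the covariance operator $\Gamma_I$ of $Z_I$ has Hilbert--Schmidt norm at most $16\Theta/N$.

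\emph{Step 3: the mean.} Let $\bar Y$ be the mean of $Y_2,\dots,Y_N$. Then
\[
\E Z_I(t)=\eta(t)\,\E\cos(t^T\bar Y)-\E\cos(t^TY_1)\,\E z_{\bar Y}(t).
\]
By (\ref{tensor}), $\|\E z_{\bar Y}\|^2\le2\omega/q$. Moreover $0\le1-\E\cos(t^T\bar Y)\le t^T\Sigma t/(2q)$, $|\eta(t)|\le\sqrt2$, and $\int(t^T\Sigma t-\tau)^2d\nu=2\omega^2$. It follows that
\begin{equation}\label{bias}
\|\E Z_I-\eta\|\le\frac{\tau}{2q}\sqrt{\Delta_0}+\frac\omega q+\sqrt{\frac{2\omega}q}.
\end{equation}
Since $n_1\ge N$, the bounds of Steps 2 and 3 also hold for $Z_{\cX}$ and its covariance operator $\Gamma_{\cX}$.

\emph{Step 4: the sign.} Put $y=\Theta/(N\Delta_0)$. We may assume $y\le1/100$, as the claim is otherwise trivial. From $\Delta_0\le[z_X]\le2\omega$ we get $\tau/N\le2y$. Also $\omega/N\le y\Delta_0$, whence $(\omega/N)^2\le2y^2\Delta_0$. As $q\ge N/2$, the right side of (\ref{bias}) is at most $(5y+2\sqrt y)\sqrt{\Delta_0}\le\sqrt{\Delta_0}/4$. Thus $\E V_I\ge7\Delta_0/16$, and
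\[
\var V_I=\langle\Gamma_{\cX}\E Z_I,\E Z_I\rangle+\langle\Gamma_I\E Z_{\cX},\E Z_{\cX}\rangle+\tr(\Gamma_{\cX}\Gamma_I)\le(50y+256y^2)\Delta_0^2\le53y\Delta_0^2 .
\]
Chebyshev's inequality gives $P(V_I\le0)\le300y$.
\end{proof}

The last two lemmas concern samples from $f_0$, with the sample sizes as in \textbf{C3} and the statistic of Theorem \ref{local}.

\begin{lemma}\label{lin}
For each $n$, condition on an arbitrary value of $\cX$. Let $g_n$ be odd functions with $\E g_n(Y)^2=1$ and $g_n(Y)^2$ uniformly integrable. Put $B_I=N^{-1/2}\sum_{Y\in\cY_I}g_n(Y)$. Suppose that $P(V_IB_I>0)\to1$ for $I\in\cI_{L-r}$, for each fixed $r\ge0$. Then $\E(T-B_{\{1,\dots,m\}})^2\to0$.
\end{lemma}
\begin{proof}
Let $A_I=S_I/\sqrt{|I|}$ for $I\in\cI_{L-r}$. By Lemma \ref{null}, the pair $(A_I,B_I)$ is symmetric about the origin. Each coordinate has variance one and tends in law to $N(0,1)$ by Lindeberg's theorem. Their squares are therefore uniformly integrable.

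From any subsequence, extract a further one along which, for every $r$, the law of $(A_I,B_I)$ tends to some $\mathsf Q_r$. Then $\E A_IB_I\to c_r$, the correlation of $\mathsf Q_r$. On $\{V_IB_I>0\}$, (\ref{rec}) gives
\[
A_IB_I=\tfrac12\big|(A_{I'}+A_{I''})(B_{I'}+B_{I''})\big| .
\]
For independent pairs $(A,B),(A',B')$ with law $\mathsf Q$, define $\kappa(\mathsf Q)=\E\{(A-A')(B-B')\}^-$. Pass to the limit in the last display, using $|x|=x+2x^-$ and the symmetry of $(A',B')$. This yields
\[
c_r=c_{r+1}+\kappa(\mathsf Q_{r+1}).
\]
So $c_r$ is nonincreasing in $r$ and, being bounded, forces $\kappa(\mathsf Q_r)\to0$.

Any weak limit point of $(\mathsf Q_r)$ has standard normal marginals and satisfies $(A-A')(B-B')\ge0$ almost surely. For each $t$, the probabilities $P(A\le t<B)$ and $P(B\le t<A)$ then have product zero. They are equal because the marginals agree, so both vanish, and $A=B$ almost surely. Hence $c_r\to1$, and $c_0=1$ by monotonicity. Thus $\E(T-B_{\{1,\dots,m\}})^2\to2-2c_0=0$.
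\end{proof}

\begin{lemma}\label{expand}
Let $G_{\cX}=n_1^{-1/2}\sum_{X\in\cX}\zeta(X)$ and $G_I=N^{-1/2}\sum_{Y\in\cY_I}\zeta(Y)$. For fixed $r$ and $I\in\cI_{L-r}$,
\[
\sqrt{n_1N}\,V_I=\langle G_{\cX},G_I\rangle+o_P(1).
\]
\end{lemma}
\begin{proof}
For $\cM=\{0\}$ this is exact by (\ref{feature}). Let $\cM=\R^d$. Since $\phi$ is bounded and square-integrable, $H=\int tt^T\phi^2d\nu$ is finite and positive definite, and $\langle e_a,e_{a'}\rangle=2a^THa'$.

Write $\sgn v=v/\|v\|$ and $s(x)=\E\sgn(x+X)$. This odd function is the gradient of $\E\|x+X\|=\int\{1-\phi(t)\cos t^Tx\}d\nu$. The difference quotient in direction $a$ is $\langle z_{x+\epsilon a/2},\epsilon^{-1}\phi z_{\epsilon a/2}\rangle$, and $x\mapsto z_x$ is continuous by (\ref{feature}). Dominated convergence gives $2a^Ts(x)=\langle z_x,e_a\rangle$. Consequently
\begin{equation}\label{proj}
\langle\zeta(x),\zeta(y)\rangle=\|x+y\|-\|x-y\|-2s(x)^TH^{-1}s(y).
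\end{equation}

Let $M_\pm(a)$ be the two averages in (\ref{prof}), and let $u_\pm$ be the corresponding averages of $\sgn(X\pm Y)$. Hoeffding's projection gives $u_\pm=\bar s_{\cX}\pm\bar s_I+O_P(1/n)$, where $\bar s_{\cX}$ and $\bar s_I$ are the sample means of $s$. In particular $u_\pm=O_P(n^{-1/2})$.

The remainder $\varrho(v,a)=\|v-a\|-\|v\|+a^T\sgn v$ is bounded by $2\|a\|$, and is $o(\|a\|)$ for each $v\ne0$. So $\E\varrho(X\pm Y,a)^2=o(\|a\|^2)$. Its mean is
\[
\int\phi^2(1-\cos t^Ta)\,d\nu=\tfrac12a^THa+o(\|a\|^2).
\]
Its two-sample average has variance at most $(n_1^{-1}+N^{-1})\E\varrho^2$. Hence, for each $h\in\R^d$,
\[
n\{M_\pm(h/\sqrt n)-M_\pm(0)\}+\sqrt n\,h^Tu_\pm\stackrel{P}{\to}\tfrac12h^THh .
\]
Convex random functions that converge pointwise in probability converge uniformly on compact sets \cite{Pollard}. As $H$ is positive definite and $\sqrt n\,u_\pm=O_P(1)$, convexity also keeps the minimizing $h$ bounded in probability. Therefore
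\[
\inf_aM_\pm(a)=M_\pm(0)-\tfrac12u_\pm^TH^{-1}u_\pm+o_P(1/n).
\]
Subtracting gives $V_I=M_+(0)-M_-(0)-2\bar s_{\cX}^TH^{-1}\bar s_I+o_P(1/n)$. Now apply (\ref{proj}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{wilks}]
The first statement is Lemma \ref{null} for $I=\{1,\dots,m\}$. If $|\bar W|<1$, expanding (\ref{ell}) gives $\ell=m\sum_{i\ge1}\bar W^{2i}/\{i(2i-1)\}$. The coefficients with $i\ge2$ sum to $2\log2-1<1$. Hence
\begin{equation}\label{sand}
\ell\ge T^2\ \text{ always},\qquad \ell\le T^2+T^4/m\ \text{ if }T^2<m .
\end{equation}
For $x\ge0$ and $y=x/(1+x/m)$, this gives $\{T^2\le y\}\subset\{\ell\le x\}\subset\{T^2\le x\}$. The Berry--Esseen inequality for i.i.d.\ summands holds with a constant below $1/2$ \cite{Shevtsova}. So the distribution functions of $T^2$ and $\chi^2_1$ differ by at most $1/\sqrt m$. For $x>0$ we have $1/y=1/x+1/m$, and the density of $1/\chi^2_1$ is below $1/2$. Thus $P(y<\chi^2_1\le x)\le1/(2m)$, and the bound follows.
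\end{proof}

\begin{proof}[Proof of Theorem \ref{power}]
By Lemmas \ref{sign1} and \ref{sign2}, Lemma \ref{amp} applies with $\Lambda=300\,\Theta/\Delta$. Since $\ell\ge T^2$, this proves (\ref{bound}). For (a), let $n\to\infty$ and then $x\to\infty$. For (b), take $x=2\beta^{-1}\log(2/\alpha)$. Then $x\ge\max(1,\chi^2_{1,1-\alpha})$ and $1/(4x)\le\beta/2$. For large $C_\beta$ we also have $x\le m/288$, and the last term of (\ref{bound}) is at most $\beta/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
(a) Let $v$ be a unit vector and $\epsilon^2=\log(1/\alpha)/(2n)\le1/8$. Let $F$ put mass $(1\pm\epsilon)/2$ at $\pm v$. Then $\theta=1-\epsilon^2$. Since $(1+\epsilon)^2/4<1/2$, zero is a median of $v^T(X+X')$. So $\E\|X+X'-a\|$ is smallest at $a=0$, where it equals $1+\epsilon^2$. Thus $\Delta=2\epsilon^2\ge\theta\log(1/\alpha)/n$.

Under the symmetric law with $\epsilon=0$, the likelihood ratio of the sample has second moment $(1+\epsilon^2)^n\le\alpha^{-1/2}$. By the Cauchy--Schwarz inequality, the power is at most $\alpha^{1/4}$.

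(b) We adapt the random perturbation of Paninski \cite{Paninski}, using triangles so that no shift of the center can reduce the discrepancy. Write $\R^d$ as the sum of $p=d/2$ orthogonal planes. In plane $i$, let $\mathcal T_i$ be the vertex set of an equilateral triangle centered at $0$ with circumradius $1/2$. Let $\epsilon^2=c\sqrt p/n\le1$ and $\sigma\in\{\pm1\}^p$. Under $F_\sigma$, choose $i$ uniformly. Then choose a uniform point of $\mathcal T_i$ with probability $(1+\epsilon\sigma_i)/2$, and of $-\mathcal T_i$ otherwise. This law has mean $0$ and covariance $I_d/(4d)$.

The Hessian of $a\mapsto\log\E e^{-\|X+X'-a\|^2/2}$ is $-I_d$ plus the covariance of $X+X'$ under a tilted law. Since $\|X+X'\|\le1$, the function is concave. It is also invariant under the simultaneous rotation of all planes by $2\pi/3$. Averaging over an orbit shows that it is largest at $a=0$. Pairs from different planes contribute nothing to $\E\{\psi(X+X')-\psi(X-X')\}$. Hence
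\[
\Delta=\frac{\epsilon^2}p\cdot\frac{1-e^{-1/2}-2e^{-1/8}+2e^{-3/8}}3\ge\frac{\epsilon^2}{1000\,p}\ge\frac c{1000\,n\sqrt d}.
\]
Now draw $\sigma$ uniformly. Under the symmetric law with $\epsilon=0$, the likelihood ratio of the resulting mixture of product laws has second moment
\[
\E(1+\epsilon^2\sigma^T\sigma'/p)^n\le\cosh^p(n\epsilon^2/p)\le e^{c^2/2}\le1+c^2,
\]
where $\sigma'$ is an independent copy of $\sigma$. The total variation distance is therefore at most $c/2$. So the power is at most $\alpha+c/2$ at some $F_\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{local}]
Work first under $f_0$. The map $\zeta$ is odd and $\E\|\zeta(X)\|^2\le2\E\|X\|$. Also $\Gamma\ne0$: otherwise $z_X$ would lie almost surely in a fixed space of dimension at most $d$, whereas $z_{x_1},\dots,z_{x_{d+1}}$ are linearly independent when the points $\pm x_i$ are distinct.

For fixed $r$ and $I\in\cI_{L-r}$, the Hilbert space central limit theorem shows that $(G_{\cX},G_I)$ tends to a pair of independent $N(0,\Gamma)$ elements. So $\sigma_n=\langle\Gamma G_{\cX},G_{\cX}\rangle^{1/2}$ and $\langle G_{\cX},G_I\rangle$ have limits in law that are almost surely nonzero. Put $g_n=\langle G_{\cX},\zeta\rangle/\sigma_n$, with $g_n=0$ if $\sigma_n=0$. By Lemma \ref{expand}, $P(V_IB_I\le0)\to0$.

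Choose $I_r\in\cI_{L-r}$ and let $q_n=\sum_{r\le L}2^{-r}P(V_{I_r}B_{I_r}\le0\mid\cX)$. Then $\E q_n\to0$, so $P(q_n>\epsilon_n)\to0$ for some $\epsilon_n\to0$. For $M<\infty$ define
\[
\Omega_n=\{q_n\le\epsilon_n,\ 0<\|G_{\cX}\|\le M\sigma_n\}.
\]
On $\Omega_n$ we have $|g_n|\le M\|\zeta\|$. Lemma \ref{lin} thus applies to every sequence of values of $\cX$ in $\Omega_n$, so its conclusion holds uniformly on $\Omega_n$. Since $\liminf_nP(\Omega_n)\to1$ as $M\to\infty$, we obtain, using also (\ref{sand}),
\begin{equation}\label{equiv}
T=\langle G_{\cX},G_{\{1,\dots,m\}}\rangle/\sigma_n+o_P(1),\qquad\ell=T^2+o_P(1).
\end{equation}

By \textbf{C3}, the log-likelihood ratio of $f_n$ to $f_0$ is $n^{-1/2}\sum u-\frac12\E u(X)^2+o_P(1)$, the sum being over the whole sample \cite[Section 3.10]{VW}. So (\ref{equiv}) persists under $f_n$ by contiguity. By Le Cam's third lemma, $G_{\cX}$ and $G_{\{1,\dots,m\}}$ tend under $f_n$ to independent Gaussian elements with covariance $\Gamma$ and means $\sqrt{\pi_1}\gamma$ and $\sqrt{\pi_2}\gamma$. This gives the stated limit. If $\gamma\ne0$, then $\langle G,\gamma\rangle$ is normal with nonzero mean, so the noncentrality is almost surely positive.

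Suppose now that $\gamma=0$. Then $\E\{u(X)z_X\}=e_a$ for some $a\in\cM$. Let $u_o$ and $u_e$ be the odd and even parts of $u$. By uniqueness of Fourier transforms, the weak directional derivative $\partial_af_0$ equals $-u_of_0$. Apply the chain rule to $\sqrt{f_0+\epsilon}$ and let $\epsilon\downarrow0$. This gives $\partial_a\sqrt{f_0}=-\frac12u_o\sqrt{f_0}\in L^2$.

Let $h_n$ be the even part of $\sqrt{f_n}$. Then $\sqrt n(h_n-\sqrt{f_0})\to\frac12u_e\sqrt{f_0}$, and therefore
\[
\sqrt n\{h_n(\cdot-a/\sqrt n)-\sqrt{f_0}\}\to\tfrac12u\sqrt{f_0}\quad\text{in }L^2 .
\]
After normalization, $h_n^2(\cdot-a/\sqrt n)$ is a density satisfying $H_0$ at Hellinger distance $o(n^{-1/2})$ from $f_n$. The total variation distance between the two $n$-fold products tends to zero, which proves the last claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{old}]
(a) Under $f_0$, the expansion in the proof of Theorem 2.1 of \cite{SD} reads
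\[
l=\frac{n_1n_2}{n}\,\frac{(U_1-U_2)^2}{4\var g(X)}+o_P(1).
\]
By symmetry, the two kernels have the same first projection $g$. Hence
\[
U_1-U_2=\frac2{n_1}\sum_{X\in\cX}g(X)-\frac2{n_2}\sum_{Y\in\cY}g(Y)+o_P(n^{-1/2}).
\]
The leading term is uncorrelated with the sum of $u$ over the whole sample. By Le Cam's third lemma, its limit law is the same under $f_n$ as under $f_0$.

(b) The last display gives $P(U_1\le U_2)\to1/2$. After $\mu$ is subtracted, $U_2$ is unchanged, while $U_1$ is continuous in $\mu$ and tends to infinity with $\|\mu\|$. So on $\{U_1\le U_2\}$ the two statistics coincide at some $\mu$. There the uniform weights satisfy the JEL constraints, and $l(\mu)=0$.
\end{proof}

\end{document}
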